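# Plug-in formulas for motif probabilities in bipartite networks with an analytic kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the bipartite expected degree distribution (B-EDD) model, the probability of any motif is an explicit function of finitely many star probabilities. Ouadah, Latouche and Robin use this formula to centre motif counts without fitting the model. We determine how far the device extends among bipartite models with a real analytic connection kernel on connected latent spaces and unrestricted latent distributions. A non-star motif has a formula in terms of finitely many stars if and only if the kernel is additive, or is a product up to an additive constant. Some motif has a formula in terms of smaller motifs if and only if the kernel has finite rank. In that case, trees of diameter four give every motif probability for generic latent distributions, and diameter three does not always suffice. The negative statements cover exact formulas of arbitrary form, even local ones. They apply to the logistic, probit and complementary log-log degree models. In these models, a test that centres a motif frequency by a continuous function of smaller motif frequencies rejects a generic null distribution with probability tending to one, under the sparsity condition of Ouadah et al.

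## 1 Introduction

Interactions between plants and pollinators, or between countries and products, are recorded as bipartite networks. Their local structure is often summarized by counts of small connected subgraphs, called motifs (Milo et al., 2002). A count is informative only relative to a null model, and this model should account for the unequal degrees of the nodes.

Ouadah, Latouche and Robin (2021) take the B-EDD model as null. In this model the connection probability is the product of a top node effect and a bottom node effect. Their Proposition 1 states that the probability of a motif $s$ is

$$
\phi_s=\prod_{u}\gamma_{d^s_u}\prod_{v}\lambda_{e^s_v}\Big/\phi_1^{\,d^s_+},\tag{1}
$$

where $\gamma_d$ and $\lambda_d$ are star probabilities and $\phi_1$ is the edge probability. The expected frequency of $s$ is therefore obtained from a few star counts, and the distributions of the node effects never have to be estimated. Product formulas of this kind are used for simple graphs by Picard et al. (2008) and Gao and Lafferty (2017). Le Minh (2024, 2026) develops the distribution theory of related bipartite statistics.

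Other null models are in common use, notably the logistic model, also known as the Rasch model or bipartite configuration model (Lauritzen, 2003; Saracco et al., 2015). For simple graphs, the logistic graphon is determined by its degree function (Chatterjee et al., 2011). One may thus hope for an analogue of (1), possibly using other small motifs besides stars.

In this paper we decide when such an analogue exists, for real analytic kernels on connected latent spaces of any dimension, with unrestricted latent distributions.

- A star formula exists for one non-star motif if and only if it exists for all of them. This happens exactly for the kernels $c+f(a)k(b)$ and $f(a)+k(b)$ (Theorem 2).
- Some motif has a formula in terms of smaller motifs exactly when the kernel has finite rank. The same condition characterizes formulas for a motif with a cycle in terms of finitely many trees of any size (Theorem 1).

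Both results concern exact formulas. They do not restrict approximations, or methods that estimate the latent variables.

The positive parts are elementary and rest on known ideas. Bickel et al. (2011) identify generic block models from tree probabilities, and Gunderson et al. (2023) do so from stars and double stars. Lovász and Szegedy (2011, Theorem 7.1) reduce the motif probabilities of a finite-rank graphon to joint moments. Dharmawan and Chin (2026) describe what motifs of bounded size determine in a family of rank-two models.

Our main contribution is the two converses. Over all graphs, the densities of connected motifs satisfy no relation (Erdős et al., 1979), but this fails within a model. The logistic model, for instance, satisfies many linear moment restrictions (Lauritzen, 2003; Bonhomme and Dano, 2023). The related question of which links admit moment restrictions in panel data is studied by Chamberlain (2010) and Davezies et al. (2023). We show that, in infinite rank, no relation that may hold can be solved for a motif in terms of smaller ones.

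Section 2 introduces the models and gives the explicit formulas. Section 3 states the classification and its consequence for goodness-of-fit tests. The remaining proofs are in Section 4.

## 2 Motifs in latent kernel models

### 2.1 Latent kernel models

Let $A$ and $B$ be non-empty connected open subsets of Euclidean spaces. Throughout, a *kernel* is a real analytic function $\Psi:A\times B\to[0,1]$. A *member* of the model with kernel $\Psi$ is a pair $(\mu,\nu)$ of probability measures on $A$ and $B$. It generates an $m\times n$ incidence matrix through

$$
U_i\ \text{iid}\sim\mu,\qquad V_j\ \text{iid}\sim\nu,\qquad G_{ij}\mid U,V\ \text{indep.}\sim\mathcal B\big(\Psi(U_i,V_j)\big),
$$

where the two latent samples are independent. The set of members carries the total variation topology. The degree functions of a member are

$$
g(a)=\int\Psi(a,b)\,d\nu(b),\qquad h(b)=\int\Psi(a,b)\,d\mu(a).
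$$

The *rank* of $\Psi$ is the dimension of the span of the sections $\Psi(\cdot,b)$, $b\in B$. It is also the supremum of the orders of the non-zero minors $\det(\Psi(a_i,b_j))$. By analyticity, restricting $\Psi$ to smaller open sets does not change its rank.

**Illustration.** Up to latent values on the boundary, B-EDD is the model with $\Psi(a,b)=ab$ on $(0,1)^2$. It has rank one.

Now take $\Psi(a,b)=H(a+b)$ on $\mathbb R^2$, where $H$ is an analytic distribution function. This covers the logistic, probit and complementary log-log links. As $b\to+\infty$, the sections converge to $1$ pointwise but not uniformly. This cannot happen in a finite-dimensional space of bounded functions, so all these kernels have infinite rank.

### 2.2 Bipartite motifs

**Motif probability.** A motif $s$ is a connected bipartite graph with $p_s\ge1$ top nodes, $q_s\ge1$ bottom nodes and $d^s_+$ edges. We write $d_u^s$ for the degree of top node $u$ and $e^s_v$ for that of bottom node $v$. The probability that all edges of $s$ are present at a given position is

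$$
\phi_s=\int\prod_{uv\in s}\Psi(a_u,b_v)\prod_u d\mu(a_u)\prod_v d\nu(b_v).\tag{2}
$$

The frequency $F_s$ is the proportion of positions at which this occurs. For a finite set $\mathcal T$ of motifs we put $\phi_{\mathcal T}=(\phi_t)_{t\in\mathcal T}$. The edge probability is $\phi_1$. The top and bottom star probabilities are $\gamma_d=\int g^d\,d\mu$ and $\lambda_d=\int h^d\,d\nu$.

**Remark 1.** A polynomial in motif probabilities is continuous in $(\mu,\nu)$, and it is polynomial along the segment joining any two members. If it is non-zero at one member, it is therefore non-zero on an open dense set of members.

**Lighter motifs.** We say that $t$ is *lighter* than $s$ if $t$ has no connected subgraph with exactly $p_s$ top nodes, exactly $q_s$ bottom nodes and at least $d^s_+$ edges. This holds in each of the following cases:

- $t$ has fewer nodes than $s$, or fewer edges;
- $t$ is a star and $s$ is not;
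- $t$ is a tree and $s$ has a cycle;
- $s$ is complete bipartite and $t$ does not contain it.

### 2.3 Plug-in formulas

We say that $s$ has a *local formula* in terms of a finite set $\mathcal T$ if there is a function $\Theta$ such that $\phi_s=\Theta(\phi_{\mathcal T})$ on some non-empty open set of members. No regularity is required of $\Theta$. When no local formula exists, every neighbourhood of every member contains two members with the same $\phi_{\mathcal T}$ and different $\phi_s$.

We first give two extensions of (1).

**Proposition 1.** *Suppose that $\Psi(a,b)=f(a)+k(b)$, or that $\Psi(a,b)=c+f(a)k(b)$ for a constant $c$. Then, on an open dense set of members, every $\phi_s$ is a rational function of finitely many star probabilities.*

*Proof.* In the additive case, which includes constant kernels, we have $\Psi=g+h-\phi_1$. In the other case we may assume $\Psi\not\equiv c$. The set $\{\phi_1\ne c\}$ is then open and dense, and on it

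$$
\Psi(a,b)=c+\frac{(g(a)-c)(h(b)-c)}{\phi_1-c}.
$$

Insert either expression into (2) and expand. Each monomial in the $g(a_u)$ and $h(b_v)$ integrates to a product of star probabilities. ∎

For the second extension, let $\gamma[l_1,\dots,l_d]$ be the probability of the tree obtained from the top star of degree $d$ by attaching $l_i$ new leaves to its $i$-th bottom node. Define $\lambda[k_1,\dots,k_d]$ symmetrically. These trees have diameter at most four. For a kernel of rank $r$, let $M$ be the matrix of double-star probabilities

$$
M_{kl}=\iint g(a)^k\,\Psi(a,b)\,h(b)^l\,d\mu(a)\,d\nu(b),\qquad 0\le k,l<r .
$$

**Proposition 2.** *Suppose that $\Psi$ has finite rank $r\geq1$. Then $M$ is invertible on an open dense set of members. On this set, every motif $s$ satisfies*

$$
\phi_s=\sum_{k,l}\ \prod_{e\in s}(M^{-1})_{l_ek_e}\ \prod_u\gamma[(l_e)_{e\ni u}]\ \prod_v\lambda[(k_e)_{e\ni v}],\tag{3}
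$$

*where $k$ and $l$ range over the maps from the edges of $s$ to $\{0,\dots,r-1\}$.*

For $r=1$, formula (3) is formula (1).

*Proof.* Choose $a_1,\dots,a_r$ and $b_1,\dots,b_r$ such that $P=(\Psi(a_i,b_j))$ is invertible. The rows of $P$ are distinct, and so are its columns. For generic positive weights $\mu,\nu$ on these points, the values $g(a_i)$ are therefore distinct, and so are the values $h(b_j)$. Then $M$ is the product of $\operatorname{diag}(\mu)P\operatorname{diag}(\nu)$ with an invertible Vandermonde matrix on each side. Remark 1 gives the first claim.

Write $\Psi(a,b)=\alpha(a)^\top\beta(b)$ with bounded $\mathbb R^r$-valued functions $\alpha,\beta$. Put $\mathbf g=(g^k)_{k<r}$ and $\mathbf h=(h^l)_{l<r}$. With $\mathsf A=\int\alpha\mathbf g^\top d\mu$ and $\mathsf B=\int\beta\mathbf h^\top d\nu$, we have $M=\mathsf A^\top\mathsf B$. Set

$$
x(a)=\int\Psi(a,b)\mathbf h(b)\,d\nu(b)=\mathsf B^\top\alpha(a),\qquad y(b)=\int\Psi(a,b)\mathbf g(a)\,d\mu(a)=\mathsf A^\top\beta(b).
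$$

When $M$ is invertible, we obtain the skeleton decomposition $\Psi(a,b)=x(a)^\top M^{-1}y(b)$. Insert it into (2), and use $\int\prod_ix_{l_i}\,d\mu=\gamma[l_1,\dots,l_d]$ together with the symmetric identity. ∎

## 3 Limits of plug-in formulas

### 3.1 Formulas in terms of lighter motifs

Our first main result shows that the finite rank assumption of Proposition 2 is necessary, even for a local formula for a single motif.

**Theorem 1.** *For a real analytic kernel $\Psi$ as in Section 2.1, the following are equivalent.*

1. *Some motif has a local formula in terms of finitely many lighter motifs.*
2. *$\Psi$ has finite rank.*
3. *On an open dense set of members, every motif probability is a rational function of the probabilities of finitely many trees of diameter at most four.*

*Sketch of proof.* The difficult implication is 1 ⇒ 2. We differentiate the formula once for each node of the motif. This gives an identity in which the copies of the motif are the only connected terms with that many edges. If the rank is infinite, the kernel extends to a rational function with a pole that involves both variables. Rescaling near this pole turns the identity into one for the kernel $(z-w)^{-k}$, and a positivity argument rules that out.

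Three lemmas carry out these steps. Fix $s$ and write $p,q,d$ for $p_s,q_s,d^s_+$. We regard a set $E\subset[p]\times[q]$ as a graph on all $p+q$ nodes. Let $\mathcal E_0$ be the family of disconnected $E$. Let $\mathcal E$ be the family of those $E$ that are disconnected or have fewer than $d$ edges.

A function of $(a_1,\dots,a_p,b_1,\dots,b_q)\in A^p\times B^q$ is *separable* if it is a finite sum of products of analytic functions, each depending on a single $a_i$ or a single $b_j$. Below, $\sigma$ and $\tau$ range over the permutations of $[p]$ and $[q]$.

**Lemma 1.** *If $s$ has a local formula in terms of finitely many lighter motifs, then there are separable functions $c_E$ such that, on $A^p\times B^q$,*

$$
\sum_{\sigma,\tau}\prod_{uv\in s}\Psi(a_{\sigma u},b_{\tau v})=\sum_{E\in\mathcal E}c_E\prod_{ij\in E}\Psi(a_i,b_j).\tag{4}
$$

**Lemma 2.** *If (4) holds and $\Psi$ has infinite rank, then there are an integer $k\ge1$ and complex polynomials $P_E$ such that*

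$$
\sum_{\sigma,\tau}\prod_{uv\in s}(z_{\sigma u}-w_{\tau v})^{-k}=\sum_{E\in\mathcal E_0}P_E(z,w)\prod_{ij\in E}(z_i-w_j)^{-k}\tag{5}
$$

*as rational functions of $z_1,\dots,z_p,w_1,\dots,w_q$.*

**Lemma 3.** *No identity of the form (5) holds.*

The proofs are given in Sections 4.2 to 4.4.

*Proof of Theorem 1.* The three lemmas give 1 ⇒ 2. Proposition 2 gives 2 ⇒ 3, the case $\Psi\equiv0$ being trivial. Trees are lighter than the four-cycle, so 3 ⇒ 1. ∎

**Remark 2.** In rank $r\ge1$, formula (3) expresses the cycle on $2r+2$ nodes through trees with at most $2r+1$ nodes. Theorem 1 therefore remains true when "lighter motifs" is replaced by "motifs with fewer nodes", or by "motifs with fewer edges".

**Remark 3.** Some regularity of $\Psi$ is needed. The perfectly nested model $\Psi(a,b)=\mathbb I\{a\ge b\}$ has infinite rank, and it satisfies

$$
\Psi(a_1,b_1)\Psi(a_2,b_2)\big(1-\Psi(a_1,b_2)\big)\big(1-\Psi(a_2,b_1)\big)=0 .
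$$

Integration gives $\phi_6=2\phi_5-\phi_1^2$. Here, in the numbering of Ouadah et al., motif 6 is the four-cycle and motif 5 is the path with three edges.

### 3.2 Formulas in terms of stars

Our second main result shows that Proposition 1 lists all the analytic kernels to which the star formula (1) extends.

**Theorem 2.** *For a real analytic kernel $\Psi$ as in Section 2.1, the following are equivalent.*

1. *Some non-star motif has a local formula in terms of finitely many stars.*
2. *$\Psi(a,b)=f(a)+k(b)$, or $\Psi(a,b)=c+f(a)k(b)$ for a constant $c$.*
3. *On an open dense set of members, every motif probability is a rational function of finitely many star probabilities.*

*Sketch of proof.* Under condition 1, Theorem 1 shows that the rank is finite. We then let $\nu$ put most of its mass on a point with section $x$, and the rest on a point with section $y$. The first-order effect of the second point gives a polynomial relation between $x$ and $y$, modulo sections. Comparing orders of growth in this relation forces $y$ to be an affine function of $x$. The complete proof is in Section 4.5.

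Stars are the trees of diameter at most two, while Theorem 1 uses diameter four. The intermediate value is not enough in general.

**Proposition 3.** *For $\Psi(a,b)=a^\top b$ on $A=B=(0,1/2)^2$, the four-cycle has no local formula in terms of finitely many trees of diameter at most three.*

The proof is in Section 4.6.

### 3.3 Consequence for goodness-of-fit tests

**Asymptotic framework.** Let $m,n\asymp N$, and multiply all connection probabilities by a known factor $\rho_N\in(0,1]$. Fix $s$ and a finite set $\mathcal T$. We assume that $N^2\rho_N^{\,d^t_+}\to\infty$ for every $t\in\mathcal T\cup\{s\}$. When $\rho_N$ is a power of $N$, this is the sparsity condition of Ouadah et al. for these motifs. Put $\widetilde F_t=F_t/\rho_N^{\,d_+^t}$.

A *plug-in statistic* is

$$
W=\big(\widetilde F_s-\Theta(\widetilde F_{\mathcal T})\big)\big/\widehat\sigma_N .
$$

Here $\Theta$ is a fixed function, continuous on an open set that contains every value of $\phi_{\mathcal T}$ in the model. The scale $\widehat\sigma_N>0$ tends to zero in probability under every member, as any consistent standard error does.

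**Corollary 1.** *In this framework, assume one of the following.*

- *$\Psi$ has infinite rank, and all motifs of $\mathcal T$ are lighter than $s$.*
- *$\Psi$ has neither of the forms in Theorem 2, $\mathcal T$ consists of stars, and $s$ is not a star.*

*Then, for every plug-in statistic, $|W|\to\infty$ in probability on an open dense set of members of the null model.*

*Proof.* Disjoint positions are independent. Pairs of positions that share $j\ge1$ nodes and $l$ edges contribute $O(N^{-j}\rho_N^{-l})$ to the variance of $\widetilde F_t$. We have $l\le d^t_+$, and $l=0$ when $j=1$. Hence $\widetilde F_t\to\phi_t$ in probability, and the numerator of $W$ tends to $\phi_s-\Theta(\phi_{\mathcal T})$. The members where this limit vanishes form a closed set. By Theorem 1 or Theorem 2, this set has empty interior. ∎

**Illustration.** In the logistic model, no continuous centring of the four-cycle frequency by finitely many tree frequencies gives a valid plug-in test. The same holds for any motif centred by smaller motifs, and for the probit and complementary log-log links. For a dot product kernel, formula (3) gives the correct centring at generic members.

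## 4 Proofs

### 4.1 Definitions and technical lemmas

We first show that an arbitrary local formula forces a polynomial relation on the whole model. For a polynomial $Q(\phi_{\mathcal T},\phi_s)$, we write $Q'$ for its derivative in the last variable.

**Lemma 4.** *Suppose that $s$ has a local formula in terms of $\mathcal T$. Then there is a polynomial $Q$ such that $Q(\phi_{\mathcal T},\phi_s)=0$ at every member, and $Q'(\phi_{\mathcal T},\phi_s)\ne0$ at some member whose two measures are finitely supported.*

*Proof.* Let $(\mu_0,\nu_0)$ lie in the open set where the formula holds. Consider families of members of the form

$$
\Pi=\operatorname{conv}(\mu_0,\dots,\mu_j)\times\operatorname{conv}(\nu_0,\dots,\nu_j).
$$

On $\Pi$, motif probabilities are polynomials in the mixing weights. The polynomial relations among $(\phi_{\mathcal T},\phi_s)$ on $\Pi$ thus form a prime ideal $I_\Pi$.

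Choose $\Pi$ to maximize the transcendence degree of $(\phi_{\mathcal T},\phi_s)$, which is at most $|\mathcal T|+1$. If $\Pi'\supset\Pi$, then $I_{\Pi'}\subset I_\Pi$. A strict inclusion of prime ideals would increase the transcendence degree, so the two ideals are equal. Every member belongs to some such $\Pi'$. Hence the relations in $I_\Pi$ hold on the whole model.

On a non-empty open set of weights, $\phi_s$ is a function of $\phi_{\mathcal T}$ and the Jacobian of $\phi_{\mathcal T}$ has its maximal rank. By the constant rank theorem, appending $\phi_s$ does not increase this rank. By the Jacobian criterion for algebraic dependence, $\phi_s$ is algebraic over $\mathbb R(\phi_{\mathcal T})$ on $\Pi$.

Let $Q$ be its minimal polynomial with denominators cleared. Then $Q\in I_\Pi$, while $Q'\notin I_\Pi$ because the characteristic is zero. So $Q'\neq0$ at some member. The integrand in (2) is bounded and continuous, so weak approximation gives a finitely supported member with the same property. ∎

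For a motif $t$, let $\xi_t(a)$ be the sum, over the top nodes $u$ of $t$, of the integral (2) for $t$ with $a_u$ fixed at $a$.

**Lemma 5.** *If $s$ has a local formula in terms of $\mathcal T$, then $\xi_s\in\operatorname{span}\{1,\ \xi_t: t\in\mathcal T\}$ on an open dense set of members.*

*Proof.* The derivative of $\phi_t\big((1-\epsilon)\mu+\epsilon\delta_a,\nu\big)$ at $\epsilon=0$ is $\xi_t(a)-p_t\phi_t$. Differentiate the relation $Q=0$ in this direction. The resulting equation can be solved for $\xi_s(a)$ wherever $Q'\ne0$, with coefficients that do not depend on $a$. This set is open and dense by Remark 1. ∎

### 4.2 Proof of Lemma 1

Let $(\mu,\nu)$ be the finitely supported member given by Lemma 4. Near its value of $(\phi_{\mathcal T},\phi_s)$, the implicit function theorem solves $Q=0$ for $\phi_s$ as an analytic function of $\phi_{\mathcal T}$.

Fix points $a_1,\dots,a_p,b_1,\dots,b_q$. Let $\widetilde\phi_t$ be the integral (2) for $t$, taken against the measures

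$$
\mu+\sum_{i=1}^p\eta_i\delta_{a_i},\qquad\nu+\sum_{j=1}^q\zeta_j\delta_{b_j}.
$$

For $\eta,\zeta\ge0$, dividing these measures by their masses gives a member. Thus, for small $\eta,\zeta\geq0$,

$$
\widetilde\phi_s=\widetilde\Theta\Big(\sum_i\eta_i,\ \sum_j\zeta_j,\ \widetilde\phi_{\mathcal T}\Big),\tag{6}
$$

where $\widetilde\Theta$ is analytic and does not depend on the chosen points. We apply $\partial_{\eta_1}\cdots\partial_{\eta_p}\partial_{\zeta_1}\cdots\partial_{\zeta_q}$ at zero.

On the left of (6), every node of $s$ must be placed at a different new point. This gives the left side of (4).

On the right, the chain rule gives a sum over the partitions of the $p+q$ new points into blocks. Each term is a constant multiple of a product with one factor per block. The factor of a block $J$ is either constant, or the mixed derivative of some $\widetilde\phi_t$, $t\in\mathcal T$, in the variables of $J$.

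Such a derivative is a finite weighted sum over placements of the nodes of $t$. Exactly one node is placed at each point of $J$, and the other nodes are placed at atoms of $\mu$ or $\nu$. An edge with at most one end at a new point contributes a function of at most one new point. The other edges contribute $\prod_{ij\in E_J}\Psi(a_i,b_j)$, where $E_J$ is a graph on $J$ isomorphic to a subgraph of $t$.

Every term is therefore a separable function times $\prod_{ij\in E}\Psi(a_i,b_j)$, with $E=\bigcup_JE_J$. If there are several blocks, then $E$ is disconnected. If there is one block, then $E$ is isomorphic to a subgraph of $t$ with $p$ top and $q$ bottom nodes. Since $t$ is lighter than $s$, this subgraph is disconnected or has fewer than $d$ edges. In all cases $E\in\mathcal E$. ∎

### 4.3 Proof of Lemma 2

**Solving for one entry.** Consider the non-zero polynomials in indeterminates $(X_{ij})$ that have separable coefficients, have degree at most one in each $X_{ij}$, and vanish under the substitution $X_{ij}=\Psi(a_i,b_j)$. Identity (4) provides one, because no monomial on its left side occurs on its right side.

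Take such a polynomial of least total degree. This degree is positive, so for some $(i,j)$ the polynomial can be written $X_{ij}R_1-R_0$, where $R_1\neq0$ and neither $R_0$ nor $R_1$ involves $X_{ij}$. By minimality, $R_1$ does not vanish identically after substitution.

Freeze all variables other than $a_i$ and $b_j$ at a point where it is non-zero. Each entry other than $X_{ij}$ then depends on at most one of $a_i$ and $b_j$. We obtain

$$
\Psi\,\Psi_1=\Psi_0\quad\text{on }A\times B,
$$

with $\Psi_0,\Psi_1$ separable and $\Psi_1\not\equiv0$.

**Passing to algebraic varieties.** Let $R_A$ be the unital complex algebra generated by the finitely many functions on $A$ that occur in $\Psi_0$, $\Psi_1$ and the $c_E$. These functions are analytic and $A$ is connected, so $R_A$ is an integral domain. It is the coordinate ring of an irreducible complex affine variety $\mathcal X$. Define $R_B$ and $\mathcal Y$ in the same way.

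A tensor product of spaces of functions embeds into the functions on the product set. Hence $\widehat\Psi=\Psi_0/\Psi_1$ is a well-defined rational function on $\mathcal X\times\mathcal Y$. For the same reason, (4) multiplied by $\prod_{i,j}\Psi_1(a_i,b_j)$ is an identity in $R_A^{\otimes p}\otimes R_B^{\otimes q}$. So (4) holds for $\widehat\Psi$ as an identity of rational functions on $\mathcal X^p\times\mathcal Y^q$, with regular coefficients $c_E$.

**Finding a pole.** Replace $\mathcal X$ and $\mathcal Y$ by non-empty smooth open subsets $\{f_A\ne0\}$ and $\{f_B\ne0\}$, with $f_A\in R_A$ and $f_B\in R_B$. The polar divisor of $\widehat\Psi$ has finitely many components. By shrinking the two open sets further, we remove every component whose projection to one of the factors is not dense.

Suppose that no component remains. A rational function without polar divisor on a smooth affine variety is regular. So, for some integer $j$, the function $f_A(a)^jf_B(b)^j\Psi(a,b)$ is separable. All minors of $\Psi$ of some fixed order then vanish on a dense set, and hence everywhere. This contradicts the assumption of infinite rank.

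There is therefore a component $Z$, with pole order $k\ge1$, whose two projections are dense. Choose a general point $(x_0,y_0)$ of $Z$. At this point $Z$ is smooth and meets no other component of the divisor of $\widehat\Psi$. Both projections of $Z$ are submersions there, by generic smoothness.

Let $\ell$ be a local equation of $Z$, with $d\ell\ne0$. If $d_x\ell$ vanished at $(x_0,y_0)$, the tangent space of $Z$ would be $T\mathcal X\times\ker d_y\ell$, which does not project onto $T\mathcal Y$. Hence $d_x\ell\ne0$, and likewise $d_y\ell\ne0$.

Choose holomorphic arcs $x(z)$ through $x_0$ and $y(w)$ through $y_0$ along which $\ell$ has non-zero derivative. By the implicit function theorem, we can reparametrize $w$ so that $\ell(x(z),y(w))$ equals $z-w$ times a non-vanishing holomorphic function. Thus, near zero,

$$
\widehat\Psi\big(x(z),y(w)\big)=\frac{\omega(z,w)}{(z-w)^k},\qquad\omega\text{ holomorphic},\quad\omega(0,0)\ne0 .
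$$

**Rescaling.** Take $z,w$ with $z_i\ne w_j$ for all $i,j$. Evaluate (4) at the points $x(\epsilon z_i)$ and $y(\epsilon w_j)$, and compare the coefficients of $\epsilon^{-kd}$ in the Laurent expansions.

On the left, this coefficient is $\omega(0,0)^d$ times the left side of (5). On the right, the term indexed by $E$ has the form

$$
\epsilon^{-k|E|}\,C_E(\epsilon z,\epsilon w)\prod_{ij\in E}(z_i-w_j)^{-k},
$$

with $C_E$ holomorphic at zero. If $|E|<d$, it contributes nothing. Otherwise $E\in\mathcal E_0$, and it contributes a homogeneous Taylor polynomial of $C_E$ times the displayed product. Dividing by $\omega(0,0)^d$ gives (5). ∎

### 4.4 Proof of Lemma 3

The lemma can be deduced from the decomposition, due to Brion and Vergne (1999), of rational functions with poles on a hyperplane arrangement. We give a direct proof, which like their approach uses differential operators with constant coefficients.

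We work with real variables satisfying $z_i>w_j$ for all $i,j$. For each $E\in\mathcal E_0$, choose a connected component, with top nodes $I_E$ and bottom nodes $J_E$. Put

$$
\partial_E=\sum_{i\in I_E}\partial_{z_i}+\sum_{j\in J_E}\partial_{w_j}.
$$

For $ij\in E$ we have $\partial_E(z_i-w_j)=0$. Choose $L$ such that $2L$ exceeds the degrees of all the $P_E$. Then $\mathcal D=\prod_{E\in\mathcal E_0}\partial_E^{2L}$ annihilates the right side of (5).

Each term on the left is indexed by a connected graph $E'$ on all $p+q$ nodes. Using $x^{-k}=\int_0^\infty\theta^{k-1}e^{-\theta x}\,d\theta/(k-1)!$, we find

$$
\mathcal D\prod_{ij\in E'}(z_i-w_j)^{-k}
=\int_{\mathbb R_+^{E'}}\ \prod_{E\in\mathcal E_0}\ell_E(\theta)^{2L}\ \prod_{ij\in E'}\frac{\theta_{ij}^{k-1}e^{-\theta_{ij}(z_i-w_j)}}{(k-1)!}\ d\theta,
$$

where

$$
\ell_E(\theta)=\sum_{ij\in E'}\theta_{ij}\big(\mathbb I\{i\in I_E\}-\mathbb I\{j\in J_E\}\big).
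$$

Since $E'$ is connected, one of its edges has exactly one end in the chosen component of $E$. So no $\ell_E$ is the zero form, and the integral is strictly positive. Thus $\mathcal D$ maps the left side of (5) to a strictly positive function, a contradiction. ∎

### 4.5 Proof of Theorem 2

Proposition 1 gives 2 ⇒ 3, and 3 ⇒ 1 is immediate. Assume condition 1 for a non-star motif $s$. Stars are lighter than $s$, so $\Psi$ has finite rank by Theorem 1.

Let $\mathcal L$ be the finite-dimensional space spanned by the constant $1$ and the sections $\Psi(\cdot,b)$. If $\dim\mathcal L=1$, then $\Psi$ depends only on $b$ and is additive. We assume $\dim\mathcal L\ge2$ and prove that $\dim\mathcal L=2$.

Let $D$ be the largest top degree in $s$. Since $s$ is connected and is not a star, we have $D\ge2$, and every top node has a neighbour of degree at least two. Let $K\ge D$ bound the degrees of the stars in the formula.

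**A linear dependence.** For the top star of degree $j$ we have $\xi_t=g^j$. For the bottom star of degree $j$ we have $\xi_t=j\int\Psi(\cdot,b)h(b)^{j-1}d\nu(b)$, which lies in $\mathcal L$. Also $g\in\mathcal L$. Fix a basis of $\mathcal L$. By Lemma 5, on a dense set of members,

$$
\xi_s,\ g^2,\dots,g^K\ \text{ and the basis of }\mathcal L\ \text{ are linearly dependent.}\tag{7}
$$

Linear dependence means that all evaluation determinants vanish, so it passes to pointwise limits. Hence (7) holds at every member.

**A section of maximal growth.** Let $\mathcal K$ be the field generated over $\mathbb R$ by $\mathcal L$. A non-constant $f\in\mathcal L$ takes infinitely many values, so it is transcendental over $\mathbb R$. Complete it to a transcendence basis of $\mathcal K$, and extend the absolute value $e^{\deg}$ from the resulting rational function field to $\mathcal K$. This gives an ultrametric absolute value that is trivial on $\mathbb R$ and satisfies $|f|>1$.

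For each such absolute value, $\{\psi\in\mathcal L:|\psi|\le1\}$ is a linear subspace. These subspaces intersect in the constants. Since $\mathcal L$ has finite dimension, finitely many of the absolute values, say $|\cdot|_1,\dots,|\cdot|_J$, already satisfy

$$
\psi\in\mathcal L\ \text{ and }\ |\psi|_j\le1\text{ for all }j\quad\Longrightarrow\quad \psi\text{ is constant}.\tag{8}
$$

Put $\Lambda_j=\max_{\psi\in\mathcal L}|\psi|_j>1$. The maximum is attained on any basis. The set $\{\psi\in\mathcal L:|\psi|_j<\Lambda_j\}$ is a proper subspace containing the constants, so it misses some section. The points $b$ whose sections lie in this subspace therefore belong to the zero set of a non-zero analytic function.

A finite union of such zero sets cannot cover $B$. We can thus choose $b_1$ such that $x=\Psi(\cdot,b_1)$ satisfies $|x|_j=\Lambda_j$ for all $j$. For every non-zero real polynomial $P$, we then have

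$$
|P(x)|_j=\Lambda_j^{\deg P}.\tag{9}
$$

In particular, $x^2,\dots,x^K$ are linearly independent modulo $\mathcal L$.

**A two-point perturbation.** Let $y=\Psi(\cdot,b_2)$ be any section different from $x$. By analyticity, there is a point $a_0$ with $x(a_0)>0$ and $\kappa=y(a_0)/x(a_0)\ne1$. Take

$$
\mu=\delta_{a_0},\qquad\nu=(1-\epsilon)\delta_{b_1}+\epsilon\delta_{b_2},
$$

so that $g=(1-\epsilon)x+\epsilon y$. For every integer $e\ge1$, with the convention $0^0=1$,

$$
\int\Psi(\cdot,b)\Psi(a_0,b)^{e-1}d\nu(b)=x(a_0)^{e-1}\big(g+\epsilon(\kappa^{e-1}-1)y\big).
$$

Integrating over the bottom nodes of $s$ one at a time, we get

$$
\xi_s=\sum_uc_u(\epsilon)\prod_{v\sim u}\big(g+\epsilon(\kappa^{e^s_v-1}-1)y\big),
$$

where the scalars $c_u(\epsilon)$ are polynomial in $\epsilon$ and $c_u(0)>0$. Therefore, pointwise as $\epsilon\to0$,

$$
\frac1\epsilon\Big(\xi_s-\sum_uc_u(\epsilon)g^{d^s_u}\Big)\longrightarrow y\,S(x),\qquad
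S(X)=\sum_uc_u(0)X^{d^s_u-1}\sum_{v\sim u}(\kappa^{e^s_v-1}-1).
$$

Each inner sum is non-zero and has the sign of $\kappa-1$. Hence $\deg S=D-1\ge1$.

In (7) we may replace $\xi_s$ by this difference quotient, because each $g^{d^s_u}$ lies in the span of the other functions. Letting $\epsilon\to0$, and using the independence of $x^2,\dots,x^K$ modulo $\mathcal L$, we obtain

$$
y\,S(x)=P(x)+\psi
$$

for some polynomial $P$ and some $\psi\in\mathcal L$.

**Comparing growth.** Write $P=SP_1+P_2$ with $\deg P_2<D-1$. Then

$$
\big(y-P_1(x)\big)S(x)=P_2(x)+\psi .
$$

By (9), the right side has absolute value at most $\Lambda_j^{D-1}=|S(x)|_j$. So $|y-P_1(x)|_j\le1$ for every $j$. Since $|y|_j\le\Lambda_j$, relation (9) forces $\deg P_1\le1$. Thus $y-P_1(x)$ belongs to $\mathcal L$, and it is constant by (8). Every section is therefore an affine function of $x$, and $\dim\mathcal L=2$.

**Conclusion.** We have shown that $\Psi(a,b)=\alpha(b)+x(a)\beta(b)$ with $x$ non-constant. The same argument, with top and bottom nodes exchanged, shows that $1$ and the functions $\Psi(a,\cdot)$ span a space of dimension at most two. This space contains $\alpha$ and $\beta$.

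If $\beta$ is constant, then $\Psi$ is additive. Otherwise $\alpha=c+c'\beta$ for constants $c,c'$, and $\Psi(a,b)=c+(x(a)+c')\beta(b)$. ∎

### 4.6 Proof of Proposition 3

A tree $t$ of diameter at most three is a star or a double star. For such a tree, $\xi_t$ is a sum of terms, each a power of $g$ times a linear function of $a\in\mathbb R^2$. The function $g$ is itself linear, so $\xi_t$ is affine along the level lines of $g$.

For the four-cycle $s$, we have $\xi_s(a)=2\,a^\top\Sigma_\nu\Sigma_\mu\Sigma_\nu\,a$, where $\Sigma_\mu=\int aa^\top d\mu$ and $\Sigma_\nu=\int bb^\top d\nu$. These two matrices are positive definite on a non-empty open set of members. There $\xi_s$ is strictly convex along every line, so it is not in the span of $1$ and the $\xi_t$. By Lemma 5, no local formula exists. ∎
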